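# How many coins does a universal forecasting scheme need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A myopic player checks his forecasts separately for each action he takes, as in a belief-based equilibrium. He uses countably many checking rules, one of which is always active. He has no dominant action, and may toss $k(t)$ fair coins during the first $t$ periods. We show that he can be almost surely calibrated on every fixed sequence of opponents' actions if and only if $\sum_t 2^{-k(t)}<\infty$. For no regret on every fixed sequence, the exact condition is $\sum_t 2^{-k(t)}/t<\infty$. Against arbitrary reacting opponents the number of coins must grow linearly, and we find the optimal rate for generic payoffs. In all three cases beliefs can be deterministic, with coins used only to break ties among exact best responses.

*JEL classification:* C72; C73; D83

*Keywords:* Calibration; Belief-based equilibrium; Randomization; Regret

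## 1. Introduction

Suppose that a short-sighted player forecasts his opponents' next actions, takes a best response, and checks his record with calibration tests. Sandroni and Smorodinsky (2004), henceforth SS, speak of a *belief-based equilibrium* (BBE) when all players pass such tests. They also show that a player can pass countably many tests on every sequence of opponents' actions. Their device, a *universal forecasting scheme*, draws a belief at random in every period, and they note the lack of a decision-theoretic justification for this.

Some randomness is unavoidable (Oakes, 1985). Yet SS also give examples in which entirely deterministic play passes the tests. This leads us to ask how much randomness a universal scheme needs, and whether it has to be in the beliefs at all.

Let the player toss at most $k(t)$ fair coins by period $t$. Assume that he has no dominant action, and that his checking rules are countable and include the always active rule. With logarithms to base 2, our answers are as follows:

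(a) A universal scheme exists if and only if $\sum_t 2^{-k(t)}<\infty$. So $\log t+(1+\varepsilon)\log\log t$ coins are enough when $\varepsilon>0$, and are not enough when $\varepsilon=0$.

(b) Regret can be avoided, almost surely on every fixed sequence, if and only if $\sum_t 2^{-k(t)}/t<\infty$. The threshold drops to about $\log\log t$ coins.

(c) Against all strategies that react to the player's past actions, either goal requires linearly many coins. For generic payoffs the optimal rate is $\log\beta$ coins per period, where $\beta$ is the largest number of best responses to a single belief.

The lower bounds allow random beliefs. The schemes that attain them have deterministic beliefs, and the player randomizes only when he is indifferent.

The main result is (a). The exponential gap between (a) and (b) comes from a particular feature of the tests in SS. The error attached to an action is divided by the number of times that action was checked, so even a rarely used action must have a good record.

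### 1.1. Calibration and deterministic beliefs

Calibration on all sequences is due to Foster and Vohra (1998). It was extended to many checking rules by Lehrer (2001) and Sandroni et al. (2003). These results place no bound on randomization.

Kakade and Foster (2008) and Foster and Hart (2018, 2021) use fixed points to obtain deterministic forecasts that pass continuous tests. In games, they combine such forecasts with approximate best responses, sampled anew in each period. Our Lemma A.2 adapts this idea, which Foster and Hart call forecast hedging, to exact best responses.

### 1.2. Randomness as a resource

Neyman and Okada (2000) and Gossner and Vieille (2002) study limited randomness against an opponent who observes past actions. The lower bound in (c) applies their entropy method. That method does not apply to (a) or (b), where the opponents learn nothing about the coins.

Online algorithms with few random bits go back to Reingold et al. (1994). We borrow from this literature the view of such an algorithm as a team of deterministic ones, used by Cosson and Massoulié (2024) to bound expected costs. For a fixed horizon $T$ and a fixed tolerated probability of failure, the sampling argument of Newman (1991) reduces the number of coins to $\log T+O(1)$. It does not show that so many are needed, or locate the boundary for almost sure guarantees. To our knowledge, the criteria in (a) and (b), and the separation between them, are new.

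Section 2 motivates the two series, and Section 3 presents the model. Sections 4, 5 and 6 contain results (a), (b) and (c). Proofs are in Appendix A.

## 2. Examples

A player with $k(t)$ coins can be pictured as $2^{k(t)}$ deterministic copies. Nature knows what every copy will do, but not which copy is real. The following informal examples describe two ways to exploit this.

**Example 1.** The player tries to guess nature's move:

$$\begin{array}{c|c|c|} & L & R\\ \hline l & 1 & 0\\ \hline r & 0 & 1\\ \hline\end{array}$$

Nature can single out one copy and contradict all its guesses. To affect that copy's average payoff, nature must persist for a time comparable to the time already elapsed. It can thus ruin about one copy whenever time doubles. The probabilities of these copies add up to $\sum_m 2^{-k(2^m)}$, which is finite exactly when $\sum_t 2^{-k(t)}/t$ is.

The tests of SS are exposed to a much faster attack.

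**Example 2.** In the same game, let nature target all copies at once. It plays $R$ if at least one targeted copy guesses $l$, and plays $L$ otherwise. A targeted copy is then wrong whenever it guesses $l$. It cannot dilute these errors with successes, so a bounded number of attempts spoils its record on $l$. At that point nature stops targeting it.

If the targeted copies all guess $r$ in most periods, then they all have bad records on $r$. To prevent this, the scheme must give up copies at a constant rate, and a copy lost in period $t$ has probability $2^{-k(t)}$. This suggests the series $\sum_t 2^{-k(t)}$.

Propositions 1 and 2 show that these two series give the exact thresholds for every player without a dominant action.

## 3. The basic model

### 3.1. The stage game

Fix one player in a finite game. Let $X$ be his action set, let $Y$ be the set of action profiles of his opponents, and let $d=|Y|$. His payoff is $u:X\times Y\to[0,1]$, extended linearly to mixtures. A *forecast* is an element $q\in\Delta(Y)$, and $BR(q)\subseteq X$ is the set of best responses to it. We write $e(y)$ for the unit vector of $y$, and put $\beta=\max_q|BR(q)|$.

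An action is *dominant* if it is a best response to every forecast.

### 3.2. The repeated game

In period $t$ the player holds a forecast $q_t$ and takes an action $x_t\in BR(q_t)$, while his opponents play $y_t$. The history is $s^t=((x_1,y_1),\dots,(x_t,y_t))$, and $y^t=(y_1,\dots,y_t)$. A *checking rule* is a function $C$ from finite histories to $\{0,1\}$. Throughout, $M$ is a countable set of checking rules containing the always active rule $C\equiv1$.

**Definition 1** (SS). The player is *$M$-calibrated* on a play if, for every $C\in M$ and $x\in X$,

$$\frac{\sum_{t\le T}C(s^{t-1})\mathbf 1\{x_t=x\}\,(e(y_t)-q_t)}{\sum_{t\le T}C(s^{t-1})\mathbf 1\{x_t=x\}}\longrightarrow0 \tag{1}$$

whenever the denominator tends to infinity.

Calibration errors bound regrets. Indeed, since $x_t\in BR(q_t)$, for all $x,\hat x\in X$,

$$\sum_{t\le T:\,x_t=x}[u(\hat x,y_t)-u(x,y_t)]\le\Big\|\sum_{t\le T:\,x_t=x}(e(y_t)-q_t)\Big\|_1. \tag{2}$$

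### 3.3. Schemes

A *seed* is an infinite sequence $\omega$ of independent fair bits. A *budget* is a nondecreasing sequence $k(1),k(2),\dots$ of nonnegative integers.

**Definition 2.** A *scheme with budget $k$* specifies $q_t$ and $x_t\in BR(q_t)$ as functions of $y^{t-1}$ and the first $k(t)$ bits of the seed. It has a *standard belief* if there is a function $b$ on histories such that $q_t=b(s^{t-1})$ always holds.

A general scheme may thus use its coins to draw beliefs, to break ties, or both. We impose no computational restriction. A seed is *consistent* with a history if it produces the player's actions in that history when given the opponents' actions.

## 4. Universal forecasting schemes

**Definition 3** (SS). A scheme is *$M$-universal* if, for every sequence $(y_1,y_2,\dots)$, the player is $M$-calibrated for almost every seed.

**Proposition 1.** *Assume that the player has no dominant action. For every budget $k$, the following are equivalent:*

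(i) $\sum_{t}2^{-k(t)}<\infty$;

(ii) *there is an $M$-universal scheme with budget $k$;*

(iii) *there is such a scheme whose forecasts depend only on the opponents' past actions.*

*If the series diverges, then for every scheme with budget $k$ there is a sequence of opponents' actions on which no seed is $M$-calibrated.*

**Proof.** See Appendix A.

The criterion depends neither on the payoffs nor on $M$. A budget that suffices for the always active rule alone also suffices for all Markovian rules, and for all rules computed by Turing machines.

Part (iii) does not conflict with Oakes (1985). His argument requires nature to know in advance which test the current period will enter. Here nature knows the forecast, but the test is selected by the action, which may be any of several best responses.

**Remark.** A player with a dominant action needs no coins. He can restrict $X$ to that action and use the belief constructed in the proof of the Corollary below.

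## 5. Regret

**Definition 4.** The player is *$M$-calibrated per period* if, for every $C\in M$ and $x\in X$, the numerator in (1) is $o(T)$. He has *no regret* (Hannan, 1957) if

$$\limsup_{T\to\infty}\ \max_{x\in X}\frac1T\sum_{t\le T}[u(x,y_t)-u(x_t,y_t)]\le0.$$

Calibration implies calibration per period, which by (2) implies no regret.

**Proposition 2.** *Assume that the player has no dominant action. For every budget $k$, the following are equivalent:*

(i) $\sum_t2^{-k(t)}/t<\infty$;

(ii) *some scheme with budget $k$, whose forecasts depend only on the opponents' past actions, is almost surely $M$-calibrated per period on every fixed sequence;*

(iii) *some scheme with budget $k$ almost surely has no regret on every fixed sequence.*

*If the series diverges, then for every scheme with budget $k$ there is a sequence on which the no-regret property fails with probability one.*

**Proof.** See Appendix A.

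The two notions of calibration can differ only on tests whose active periods have lower density zero. These tests alone raise the required number of coins from about $\log\log t$ to about $\log t$.

## 6. Reacting opponents and BBE

**Definition 5.** A scheme is *strongly $M$-universal* if the player is almost surely $M$-calibrated against every pure strategy of the opponents, that is, every function from histories to $Y$.

Call $u$ *regular* if some forecast with full support has $\beta$ best responses, and their payoff vectors $u(x,\cdot)$ are affinely independent. We verify in Appendix A that almost every $u$ is regular.

**Proposition 3.**

(i) *If $\sum_t\beta^t2^{-k(t)}<\infty$, then there is a strongly $M$-universal scheme with budget $k$ and a standard belief.*

(ii) *Suppose that a scheme with budget $k$ almost surely has no regret against every pure strategy. If the player has no dominant action, then $\liminf_t k(t)/t>0$. If $u$ is regular, then $\liminf_t k(t)/t\ge\log\beta$.*

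**Proof.** See Appendix A.

The budget $k(t)=\lceil t\log\beta+2\log t\rceil$ satisfies (i). Hence $\log\beta$ is the optimal rate for regular payoffs.

In SS, an *$M$-BBE* consists of a standard belief and a behavior strategy for each player. Each strategy uses only best responses to that player's belief, and every player is almost surely $M$-calibrated. Our construction yields such a profile without random beliefs.

**Corollary.** *Each player can choose a standard belief and a behavior strategy, knowing only $M$, the action sets and his own payoffs, so that in every finite game the resulting profile is an $M$-BBE.*

**Proof.** See Appendix A.

Universality in the sense of Definition 3 is not, by itself, enough to produce a BBE.

**Example 3.** In matching pennies, let player 1, the matcher, use an $M$-universal scheme with $k(t)=\lceil2\log t\rceil$. Let $C^*$ equal 1 when at least half, in probability, of his seeds consistent with the history choose Heads next. Let player 2 use a strongly universal scheme for $M\cup\{C^*,1-C^*\}$. Both schemes are $M$-universal.

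Predict that player 1 plays Heads exactly when $C^*=1$. Each mistake at least halves the probability of the set of consistent seeds, which after $T$ periods is at least $2^{-k(T)}$. So there are at most $k(T)$ mistakes by then.

Let $n$ count the periods up to $T$ in which $C^*=1$ and player 2 plays Heads. In these periods he assigns probability at most $1/2$ to Heads, so his calibration gives $n/2-k(T)\le o(T)$. Hence $n=o(T)$, and the same holds for Tails when $C^*=0$. Almost surely, player 1 loses in all but $o(T)$ periods. He therefore has regret and is not calibrated.

Proposition 3(ii) concerns guarantees against all strategies. It places no lower bound on the randomness needed by a particular group of learners who face only one another.

## Appendix A

We start with three lemmas. The first bounds accumulated errors by an expression that is linear in each new error.

**Lemma A.1.** *Let $z_1,z_2,\dots\in[-1,1]$, let $Z_j=z_1+\dots+z_j$ with $Z_0=0$, and let*

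$$\alpha_j=\frac{Z_{j-1}}{j\sqrt{j+Z_{j-1}^2}}.$$

*Then $|\alpha_j|\le1/j$ and, for every $n$,*

$$\sum_{j\le n}\frac{|Z_j|}{j(j+1)}\le4+\sum_{j\le n}\alpha_jz_j.$$

*If the left side is bounded in $n$, then $Z_n/n\to0$.*

**Proof.** The bound on $\alpha_j$ is immediate. Put $\varphi_j=\sqrt{1+j+Z_j^2}$. Since $\varphi_j^2-\varphi_{j-1}^2\le2+2Z_{j-1}z_j$, concavity of the square root gives

$$\varphi_j-\varphi_{j-1}\le\frac{1+Z_{j-1}z_j}{\varphi_{j-1}}\le j^{-1/2}+j\alpha_jz_j.$$

Summing by parts,

$$\sum_{j\le n}\frac{\varphi_j}{j(j+1)}=1+\sum_{j\le n}\frac{\varphi_j-\varphi_{j-1}}{j}-\frac{\varphi_n}{n+1}.$$

The inequality follows from $|Z_j|\le\varphi_j$ and $\sum_j j^{-3/2}<3$.

If $|Z_n|\ge\varepsilon n$ with $0<\varepsilon\le1$, then $|Z_j|\ge\varepsilon n/2$ for $n\le j\le n+\varepsilon n/2$. These indices contribute at least $\varepsilon^2/16$ to the series. If the series converges, this happens for only finitely many $n$. □

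**Lemma A.2.** *Given vectors $g(x)\in\mathbb R^Y$, $x\in X$, there are $q\in\Delta(Y)$ and $\pi\in\Delta(BR(q))$ such that*

$$\sum_x\pi(x)\,g(x)\cdot(e(y)-q)\le0\quad\text{for all }y\in Y.$$

**Proof.** Let $(\pi,q)$ be a Nash equilibrium of the two-player game with action sets $X,Y$ and payoffs $u(x,y)$ and $g(x)\cdot e(y)$. The assertions are the two equilibrium conditions. □

The next lemma uses the Shapley–Folkman argument (Starr, 1969). What matters is that its bound does not grow with the number of copies.

**Lemma A.3.** *Let $\Theta$ be finite, and let $g(\theta,x)\in[-\gamma,\gamma]^Y$ for $\theta\in\Theta$, $x\in X$. There are $q\in\Delta(Y)$ and actions $x_\theta\in BR(q)$ such that*

$$\sum_\theta g(\theta,x_\theta)\cdot(e(y)-q)\le4d\gamma\quad\text{for all }y\in Y.$$

**Proof.** Apply Lemma A.2 to the vectors $\sum_\theta g(\theta,x)$ to obtain $(q,\pi)$. Consider the families $(\pi_\theta)\in\Delta(BR(q))^\Theta$ satisfying

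$$\sum_{\theta,x}\pi_\theta(x)g(\theta,x)=\sum_{\theta,x}\pi(x)g(\theta,x).$$

They form a nonempty polytope, defined by nonnegativity and $|\Theta|+d$ equations. An extreme point has at most $|\Theta|+d$ positive coordinates, so all but at most $d$ of its components are pure. Replace each remaining component by any action in $BR(q)$. Before the replacements, the sum in the lemma, evaluated at these mixtures, is nonpositive. Each replacement changes it by at most $4\gamma$, because $|g(\theta,x)\cdot(e(y)-q)|\le2\gamma$. □

**The score.** A *test* is a triple $\ell=(C,x,a)\in M\times X\times Y$. Fix positive weights $w_\ell$ with sum 1. Test $\ell$ is *active* in period $t$ if $C(s^{t-1})=1$ and $x_t=x$, and its error is then $\mathbf 1\{y_t=a\}-q_t(a)$.

Let $n_\ell(T)$ be its number of active periods up to $T$, and let $Z_{\ell,j}$ be the sum of its first $j$ errors. Let $\alpha_\ell(t)$ be the coefficient that Lemma A.1 attaches to error number $n_\ell(t-1)+1$. Define $g_t(x)\in[-1,1]^Y$ by

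$$g_t(x)(a)=\sum_{C\in M}w_{(C,x,a)}\,C(s^{t-1})\,\alpha_{(C,x,a)}(t).$$

These vectors are determined by the forecasts and actions before period $t$. Applying Lemma A.1 to each test and averaging gives, on every play,

$$V_T:=\sum_\ell w_\ell\sum_{j\le n_\ell(T)}\frac{|Z_{\ell,j}|}{j(j+1)}\ \le\ 4+\sum_{t\le T}g_t(x_t)\cdot(e(y_t)-q_t). \tag{A.1}$$

The score $V_T$ is nonnegative and nondecreasing. If $\sup_TE\,V_T<\infty$, then its limit is almost surely finite. By the last part of Lemma A.1, the player is then almost surely $M$-calibrated.

**Players without a dominant action.** For such a player, choose $p\in\Delta(Y)$ so that actions with different payoff vectors have different payoffs against $p$. This only requires avoiding finitely many hyperplanes, none of which contains $\Delta(Y)$. Let $B=BR(p)$ and $x^*\in B$. All actions in $B$ have the same payoff vector, and $x^*$ is not dominant. So there are $x'\in X$, $y'\in Y$ and $c\in(0,1/2]$ with

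$$\begin{aligned}u(x^*,p)-u(x,p)&\ge2c&&\text{for }x\notin B,\\ u(x',y')-u(x,y')&\ge2c&&\text{for }x\in B.\end{aligned} \tag{A.2}$$

**Proof of Proposition 1.** Assume (i). We define a scheme inductively. Given $y^{t-1}$, each string $\theta\in\{0,1\}^{k(t)}$ determines all earlier forecasts and actions, because $k$ is nondecreasing. It therefore determines vectors $g_t(\theta,x)$. Apply Lemma A.3 with $\gamma=1$. Let $q_t$ be the resulting forecast, and let the seeds beginning with $\theta$ play $x_\theta$.

The forecast depends only on $y^{t-1}$. On any fixed sequence, (A.1) gives

$$E\,V_T\le4+4d\sum_{t\le T}2^{-k(t)}.$$

This proves (iii), which implies (ii).

Now assume that the series diverges, and fix a scheme with budget $k$. For a seed and a sequence of opponents' actions, let $n_T$ be the number of periods $t\le T$ with $x_t\notin B$, and let

$$R_T=\sum_{t\le T:\,x_t\notin B}[u(x^*,y_t)-u(x_t,y_t)],\qquad R'_T=\sum_{t\le T}[u(x',y_t)-u(x_t,y_t)].$$

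For $j\ge1$, the seed has a *$j$-failure at $T$* if

$$\big(n_T\ge j\text{ and }R_T\ge cn_T\big)\quad\text{or}\quad\big(T\ge j\text{ and }R'_T\ge cT\big).$$

By (2), a calibrated seed satisfies $R'_T\le o(T)$. It also either has $n_T$ bounded or satisfies $R_T\le o(n_T)$. Hence it has $j$-failures for only finitely many $j$.

It is therefore enough to prove the following claim. Applying it successively for $j=1,2,\dots$ produces one infinite sequence on which no seed is calibrated.

**Claim.** *For every $j$, every finite sequence $y^{T_0}$ has a proper finite extension along which every seed has a $j$-failure.*

Call a seed *live* in period $t$ if it has had no $j$-failure before $t$. Call a period $t>T_0$ *contested* if some live seed plays outside $B$ in that period. This is determined by $y^{t-1}$. Continue the sequence at random, independently of the true seed: in a contested period draw $y_t$ afresh from $p$, and otherwise set $y_t=y'$. Let $D$ be the set of contested periods.

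*Step 1: each seed contests few periods.* Fix a seed and $T>T_0$. Let $K$ count the periods in $(T_0,T]$ in which this seed is live and plays outside $B$. We show that

$$E\,K\le L:=(2T_0+j+1)/c,$$

where the expectation is over the continuation.

We may assume that the seed is live in period $T_0+1$, since otherwise $K=0$. Let $\nu$ be the smaller of $T$ and the time of its first $j$-failure. Whether period $t$ is counted in $K$ is determined by $y^{t-1}$, and every counted period is contested. So (A.2) gives

$$E[R_\nu-R_{T_0}]\ge2c\,E\,K.$$

There is no $j$-failure at $\nu-1$, so $R_{\nu-1}\le cn_{\nu-1}+j$ and $R_\nu\le cn_\nu+j+1$. Also $n_\nu\le T_0+K$ and $R_{T_0}\ge-T_0$. Therefore

$$R_\nu-R_{T_0}\le cK+2T_0+j+1.$$

The two inequalities give $E\,K\le L$.

*Step 2: contested periods are sparse.* In a contested period $t$, the live seeds that play outside $B$ form a nonempty set determined by $k(t)$ bits. This set has probability at least $2^{-k(t)}$. Integrating Step 1 over seeds and letting $T\to\infty$ yields

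$$E\sum_{t\in D}2^{-k(t)}\le L.$$

Fix a continuation for which the sum is finite. Then $D$ has lower density zero. Otherwise, for some integer $r$, the $m$th element of $D$ would be at most $rm$ for all large $m$. This is impossible, since by monotonicity

$$\sum_{m\ge1}2^{-k(rm)}\ge\frac1r\sum_{t\ge r}2^{-k(t)}=\infty.$$

*Step 3: the remaining seeds fail together.* Choose $T>\max\{j,T_0\}$ such that $m:=T_0+|D\cap[1,T]|\le cT/2$. A seed that is still live in period $T$ played in $B$, against $y'$, in every uncontested period of $(T_0,T]$. By (A.2),

$$R'_T\ge2c(T-m)-m\ge2cT-2m\ge cT.$$

So this seed has a $j$-failure at $T$. This proves the claim and the proposition. □

**Proof of Proposition 2.** Assume (i). Modify the score by recording an error of zero whenever a test is inactive, so that $n_\ell(T)=T$. Inequality (A.1) still holds, and a bounded score now implies calibration per period. Moreover, $|\alpha_\ell(t)|\le1/t$. Repeating the previous construction with $\gamma=1/t$ gives

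$$E\,V_T\le4+4d\sum_{t\le T}2^{-k(t)}/t.$$

This proves (ii), which implies (iii) by (2).

Now assume that the series diverges. Let $\pi=(1-c)x^*+cx'$ and $\delta=2c^2\le c$. Every action $x$ has a reply $f(x)\in Y$ with

$$u(\pi,f(x))-u(x,f(x))\ge\delta. \tag{A.3}$$

For $x\in B$, take $f(x)=y'$. For $x\notin B$, (A.2) gives $u(\pi,p)-u(x,p)\ge c$, so some pure profile will do.

Fix a scheme with budget $k$ and an integer $r\ge4/\delta$. Draw independent uniform strings $\theta_m\in\{0,1\}^{k(r^m)}$, $m\ge1$. Choose $y_1$ arbitrarily. For $r^{m-1}<t\le r^m$, let $y_t=f(x)$, where $x$ is the action chosen after $y^{t-1}$ by the seeds beginning with $\theta_m$. For any such seed, at $T=r^m$,

$$\sum_{t\le T}[u(\pi,y_t)-u(x_t,y_t)]\ge\delta(T-T/r)-T/r\ge\delta T/2.$$

The same lower bound then holds for some pure action in place of $\pi$.

The terms of $\sum_t2^{-k(t)}/t$ with $r^m<t\le r^{m+1}$ add up to at most $r2^{-k(r^m)}$. Hence $\sum_m2^{-k(r^m)}=\infty$. By the second Borel–Cantelli lemma, each fixed seed almost surely begins with $\theta_m$ for infinitely many $m$. By Fubini's theorem, for some realization of $(\theta_m)$ this holds for almost every seed. That realization defines the required sequence. □

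**Proof of Proposition 3.** (i) Define $b(h)\in\Delta(Y)$ and $\pi(h)\in\Delta(BR(b(h)))$ by induction on the length of the history $h$. If $h$ has length $t-1$, then $h$ and the values of $b$ on its proper prefixes determine the vectors $g_t(x)$ of the original score. Obtain $(b(h),\pi(h))$ from Lemma A.2.

Actions are also assigned inductively. Let $\Theta(h)$ be the set of strings of length $k(t)$ consistent with $h$. Divide these strings among the actions in $BR(b(h))$, so that the number assigned to $x$ is within 1 of $\pi(h)(x)|\Theta(h)|$. At most $\beta$ numbers are rounded, so

$$\sum_{\theta\in\Theta(h)}g_t(x_\theta)\cdot(e(y)-b(h))\le2\beta\quad\text{for all }y.$$

Fix a pure strategy of the opponents. Each history that can be reached has at most $\beta$ reachable successors, so at most $\beta^{t-1}$ histories of length $t-1$ can be reached. The strings leading to such a history $h$ are exactly those in $\Theta(h)$, and they all face the same $y_t$. Thus (A.1) gives

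$$E\,V_T\le4+2\sum_{t\le T}\beta^t2^{-k(t)}.$$

(ii) Given $\pi\in\Delta(X)$, define the continuous function

$$\rho(\sigma)=\max_y[u(\pi,y)-u(\sigma,y)],\qquad\sigma\in\Delta(X).$$

Let $\sigma_t$ be the distribution of the next action among the seeds consistent with $s^{t-1}$. Let the opponents choose a profile attaining $\rho(\sigma_t)$. This is a pure strategy, and under it $\sigma_t$ is the conditional distribution of $x_t$ given $x_1,\dots,x_{t-1}$.

The expected regret relative to $\pi$ is $\sum_{t\le T}E\rho(\sigma_t)$. Since payoffs are bounded, no regret and Fatou's lemma imply

$$\limsup_T\frac1T\sum_{t\le T}E\rho(\sigma_t)\le0. \tag{A.4}$$

The first $T$ actions are a function of $k(T)$ bits. By the chain rule for the entropy $H$,

$$\sum_{t\le T}E\,H(\sigma_t)\le k(T). \tag{A.5}$$

If there is no dominant action, take $\pi$ as in (A.3). Then $\rho\ge\delta$ wherever $H=0$. By compactness, there is $A>0$ with $\rho\ge\delta/2-AH$ on $\Delta(X)$. Now (A.4) and (A.5) give $\liminf k(T)/T\ge\delta/(2A)$.

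If $u$ is regular, let $q$ be a forecast as in the definition, and let $\pi$ be uniform on $BR(q)$. Suppose that $\rho(\sigma)\le0$. Then $u(\sigma,\cdot)\ge u(\pi,\cdot)$, so $\sigma$ is a best response to $q$. As $q$ has full support, the two payoff vectors are equal, and affine independence gives $\sigma=\pi$.

Thus $\rho$ is positive except at $\pi$, where $\rho=0$ and $H=\log\beta$. By compactness, for each $\varepsilon>0$ there is $A>0$ with $H\ge\log\beta-\varepsilon-A\rho$. Now (A.4) and (A.5) give $\liminf k(T)/T\ge\log\beta-\varepsilon$. □

**Almost every $u$ is regular.** For nonempty $X'\subseteq X$ and $Y'\subseteq Y$, consider the equations $u(x,q)=v$ for $x\in X'$ and $\sum_yq(y)=1$, in the unknowns $q\in\mathbb R^{Y'}$ and $v$. Outside the zero sets of finitely many nonzero polynomials in $u$, these equations are linearly independent when $|X'|\le|Y'|$, and have no solution otherwise.

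For such $u$, take a forecast with $\beta$ best responses. Let $X'$ be their set and $Y'$ its support. The equations have a solution, so they are independent. In particular, the vectors $u(x,\cdot)$, $x\in X'$, are affinely independent. Independence also lets us give small positive probabilities to the profiles outside $Y'$ and restore the equations by small changes in the unknowns. Actions outside $X'$ remain strictly inferior, so the new forecast is as required. □

**Proof of the Corollary.** Let each player use the belief $b$ and the behavior strategy $\pi$ from the proof of Proposition 3(i). They depend on the game only through the action sets and his own payoffs. Conditional on the history, $x_t$ has distribution $\pi(s^{t-1})$ and is independent of $y_t$. By Lemma A.2, each summand on the right of (A.1) has nonpositive expectation. Hence $E\,V_T\le4$, and every player is almost surely $M$-calibrated. □
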